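# The price of interruptibility in event-triggered anytime control with multiple control laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered sequence-based anytime control (E-SAC) uses spare processor time to compute future plant inputs. With one control law, it can be interrupted at any moment. Its extension to several laws, however, must be told in advance how much processor time it will receive. In this note, we ask how much faster the processor has to be if this information is withheld. We consider disturbance-free plants, i.i.d. processor availability, and schemes that overwrite the buffer whenever they receive processor time. Stability is required for all plants satisfying given common Lyapunov bounds. For two laws, the smallest speed-up that always preserves stochastic stability is exactly $(3+\sqrt5)/2\approx2.618$, and an explicit algorithm attains it. For $m$ laws, it is $4-\Theta(m^{-2})$, strictly below the classical factor 4 for black-box algorithms. The lower bounds also hold for randomised, history-dependent schemes that know the availability distribution.

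## I. Introduction

A controller that shares its processor with other tasks cannot count on a fixed amount of computation in each sampling period. Anytime control [1] addresses this by adapting the control calculation to the time available. In [2], spare time is used to fill a buffer with tentative future inputs. In [3], this idea is combined with event-triggering and packet dropouts, which gives E-SAC. Markovian availability is treated in [4], and a second buffer at the actuator in [5]. The algorithm of [3] needs no advance knowledge of the processor time, so the control task may be pre-empted.

In [6], Dang, Ling and Quevedo analyse a scheme $A2$ that has a cheap, coarse control law and an expensive, fine one. It divides the available time between the two laws, and for this purpose the time is assumed to be known beforehand. In the terminology of [7], $A2$ is a *contract* algorithm, whereas the one-law scheme is *interruptible*.

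This assumption is not easy to remove. Coarse inputs should be computed first, in case the task is pre-empted early. Fine inputs should be placed first in the buffer, where they are most likely to be used. Yet changing an early input invalidates all the predictions that follow it. We therefore ask what processor speed-up compensates for not knowing the available time.

To our knowledge, the best answer available is the generic one. In [7], any contract algorithm is made interruptible by restarting it with doubling budgets on a processor four times as fast. In [8], the factor 4 is shown to be optimal for deterministic black-box restarts. Multiple problems and processors are covered in [9], and randomised schedules in [10]. In these models, separate runs share no work. In E-SAC, two input sequences share the work of a common prefix, so a schedule explores a tree, as in expanding search [11].

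In the present work, we determine how much this structure helps. The setting is that of [6]: i.i.d. availability, no disturbances, common Lyapunov bounds and an overwritten buffer.

- For two laws, we find the best contract scheme. We then give an interruptible scheme that matches its stability guarantee at speed $\phi^2$, where $\phi=(1+\sqrt5)/2$.
- We prove that no smaller speed always preserves stability, even when both laws are contracting.
- For $m$ laws, we prove that the required speed is $4-\Theta(m^{-2})$.

The last proof uses a greedy recursion and its trigonometric solution, which are known from searching within a bounded distance [12], [13]. Here, the range of budgets is unrestricted, and the gap below 4 is set by the number of laws.

Section II reviews E-SAC. Section III defines contract and interruptible schemes. Section IV gives an exact stability test. Section V contains the main results. Section VI presents examples, and Section VII concludes. Proofs are collected in the Appendix.

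*Notation:* $\mathbb N_0=\{0,1,\dots\}$ and $a^+=\max\{a,0\}$. Probability and expectation are written $\mathbf{Pr}$ and $\mathbf E$. A *word* $w$ is a finite string over $\{1,\dots,m\}$. Its $p$-th letter is $w(p)$, with $w(p)=0$ beyond its end. The empty word is $\emptyset$, juxtaposition denotes concatenation, and $i^n$ is the letter $i$ repeated $n$ times.

## II. Review: E-SAC with multiple control laws

The plant is
$$x_{k+1}=f(x_k,u_k),\qquad k\in\mathbb N_0 .$$
The sensor transmits only if $|x_k|>d$, for a fixed threshold $d\ge0$. Let $N_k$ be the number of processing units that the controller receives if the sensor transmits at time $k$. A dropout counts as $N_k=0$.

**Assumption 1 (Availability).** The $N_k$ are i.i.d. on $\{0,\dots,N_{\max}\}$, with $\mathbf{Pr}\{N_k=n\}=l_n$ and $0<l_0<1$.

**Assumption 2 (Control laws).** Evaluating the law $\kappa_i$ and predicting the next state takes $\eta_i$ units, where $1=\eta_1<\dots<\eta_m$ are integers. Put $\kappa_0\equiv0$. There are a function $V$, functions $\varphi_1,\varphi_2\in\mathcal K_\infty$, and constants $0<\rho_m<\dots<\rho_1<\rho_0=\alpha$ with $\alpha>1$, such that
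$$\varphi_1(|x|)\le V(x)\le\varphi_2(|x|),\qquad V(f(x,\kappa_i(x)))\le\rho_iV(x)$$
for all $x$ and $i=0,\dots,m$.

We call the numbers $\alpha,\rho_i,\eta_i,l_n$ the *data*.

A word $w$ generates an input sequence from $x_k$: starting at $\chi_1=x_k$, the $p$-th input is $\kappa_{w(p)}(\chi_p)$, and $\chi_{p+1}=f(\chi_p,\kappa_{w(p)}(\chi_p))$. The cost $c(w)$ is the sum of the costs $\eta_i$ of its letters.

The buffer is initially empty and is long enough to hold any computed sequence. As in [6], it is updated as follows.

- If $|x_k|\le d$, it is cleared.
- If $|x_k|>d$ and $N_k>0$, its contents are replaced by the sequence that some word generates from $x_k$.
- Otherwise, it is kept.

Its first entry is then removed and applied to the plant. An empty buffer gives $u_k=0$.

For $m=2$ we write $\eta=\eta_2$. When $N_k=n$, algorithm $A2$ uses the word $2^{\lfloor n/\eta\rfloor}1^{n\bmod\eta}$.

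## III. Contract and interruptible schemes

A *rule* $W$ assigns a word $W(n)$ to each $n\in\{1,\dots,N_{\max}\}$. It is a *contract rule* if $c(W(n))\le n$ for all $n$.

A controller that does not know $N_k$ must perform its evaluations in an order that does not depend on $N_k$. We describe this order by a *schedule*. This is a finite list of distinct words, each obtained by appending one letter to $\emptyset$ or to an earlier entry. Appending the letter $i$ takes work $\eta_i$. An entry is *completed within work $S$* if it and all earlier entries together take work at most $S$. Thus, the controller may return to any state that it has already predicted.

A rule is *interruptible at speed $s\ge1$* if there is a single schedule such that, for every $n$, the word $W(n)$ is empty or is completed within work $sn$. Interleaving evaluations adds nothing, since they can be listed in order of completion. As in [2], [3], bookkeeping is free.

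A *contract scheme*, or an *interruptible scheme*, selects a rule of the corresponding type at each time $k$. The selection may use $x_k$, the past, the data and private randomness, but not $N_k$.

A scheme is *stabilising* for the data if, for every plant satisfying Assumption 2 and every $d\ge0$, there are $C_1,C_2$ and $\xi\in(0,1)$ with
$$\mathbf E\{V(x_k)\}\le C_1\xi^kV(x_0)+C_2\qquad\text{for all }x_0,\ k. \tag{1}$$

**Definition 1.** The *price of interruptibility* $s_m$ is the infimum of the speeds $s\ge1$ with the following property. Whenever data with $m$ laws admit a stabilising contract scheme, they also admit a stabilising interruptible scheme at speed $s$.

The algorithm of [3] shows that $s_1=1$, and doubling [7] gives $s_m\le4$.

## IV. Stochastic stability of E-SAC schemes

Put $r_i=l_0\rho_i$. When $r_0=l_0\alpha<1$, define $y_i=1/(1-r_i)$ and
$$G(w)=\sum_{p=0}^{\infty}\prod_{q=1}^{p}r_{w(q)},\qquad \Gamma(W)=\sum_{n\ge1}l_nG(W(n)).$$
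Then
$$G(\emptyset)=y_0,\qquad G(iw)=1+r_iG(w),\qquad 1\le G(w)\le y_0. \tag{2}$$

**Lemma 1.** Consider either the contract rules or the interruptible rules at a given speed. A stabilising scheme exists if and only if $l_0\alpha<1$ and one of these rules has $\Gamma(W)<1$. Using that rule at all times gives (1) with $\xi=1-(1-\Gamma(W))/(l_0y_0)$.

*Proof:* See Appendix A. ∎

For $l_0\alpha<1$ and real $t\ge1$, let
$$Y(t)=\min\{G(w):c(w)\le t\},$$
and let $w^*(t)$ be a minimiser. By Lemma 1, $w^*$ is a best contract rule. For two laws it is explicit.

**Lemma 2.** Let $m=2$ and $l_0\alpha<1$. Let $R$ be the least $C\in\mathbb N_0$ such that
$$(r_0-r_1)(r_2-r_1^{\eta})\,r_1^{C}\le(1-r_0)(r_1-r_2). \tag{3}$$
Then, for integers $n\ge1$, one can take
$$w^*(n)=2^{F}1^{\,n-\eta F},\qquad F=\big\lfloor (n-R)^+/\eta\big\rfloor. \tag{4}$$

*Proof:* See Appendix B. ∎

**Remark 1.** The best contract rule reserves $R$ units for coarse inputs and divides the remainder as $A2$ does. Algorithm $A2$ is the case $R=0$.

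## V. The price of interruptibility

### A. An interruptible algorithm for two laws

The words (4) consist of a growing fine prefix and a coarse tail of length at most $T=R+\eta-1$. The following algorithm keeps extending the prefix and periodically recomputes the tail.

**Algorithm $A3$.** Let $n_j=\lfloor T(1+j/\phi)\rfloor$ for $j\in\mathbb N_0$. Compute $w^*(n_0),w^*(n_1),\dots$ in this order, letter by letter, skipping prefixes that are already available. On interruption, use the completed word with the smallest $G$.

**Theorem 1.** Let $m=2$ and $l_0\alpha<1$. At speed $\phi^2$, the rule $W$ of $A3$ satisfies $G(W(n))\le Y(n)$ for every $n$. Hence $A3$ is stabilising at that speed whenever some contract scheme is stabilising.

*Proof:* See Appendix C. ∎

**Remark 2.** Algorithm $A3$ does not use $l_1,\dots,l_{N_{\max}}$. The rate $\xi$ that Lemma 1 guarantees for it is no worse than for any contract rule.

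**Remark 3.** Algorithm $A2$ itself can be reproduced exactly at speed $2-1/\eta$. Compute $2^F1^{\eta-1}$ for $F=0,1,\dots$, reusing the fine prefix. For $C<\eta$, the word $2^F1^C$ is then completed within work $F(2\eta-1)+C\le(2-1/\eta)(F\eta+C)$.

### B. Optimality of the speed-up

A stabilising scheme need not match the contract rule at every budget, because $\Gamma$ is an average. It may sacrifice some budgets and gain at others. The next lemma constructs data for which this trade is not possible.

Given $0=T_0<T_1<\dots<T_m=H$, put
$$h_i(t)=\min\{(t-T_{i-1})^+,\ T_i-T_{i-1}\}.$$
Thus $\sum_ih_i(t)=t$ on $[0,H]$.

**Lemma 3.** Fix such $T_i$, a number $t_0\in(0,T_1]$, and speeds $1\le\bar s<s$. There are data with $\rho_1<1$, a unit $M>0$, and numbers $0=D_m<\dots<D_1<D_0=\infty$ with the two properties below. Here $c_i(w)$ denotes the cost, divided by $M$, of the letters of $w$ at positions in $(D_i,D_{i-1}]$.

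1. A stabilising contract scheme exists.
2. If a stabilising interruptible scheme at speed $\bar s$ exists, then there is a schedule that, for every real $t\in[t_0,H]$, completes within work $stM$ a word $w$ with
$$c_i(w)\ge h_i(t),\qquad i=1,\dots,m. \tag{5}$$

*Proof:* See Appendix D. ∎

**Theorem 2.** For every $\bar s\in[1,\phi^2)$, there are two-law data with $\rho_2<\rho_1<1$ that admit a stabilising contract scheme, but no stabilising interruptible scheme at speed $\bar s$. Consequently,
$$s_2=\phi^2=\frac{3+\sqrt5}{2}.$$

*Proof:* See Appendix E. ∎

**Remark 4.** This is a worst-case constant. The data in Lemma 3 have $l_0$ close to 1 and very large $N_{\max}$. Particular data can need less, as Section VI shows.

### C. More than two laws

For general $m$, we use the following substitute for (4). It divides the budgets into at most $m$ ranges. In each range, repeating one law in front of a fixed tail matches the optimum, at an extra cost that does not grow with the budget.

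**Lemma 4.** Let $l_0\alpha<1$. There is a nondecreasing, right-continuous function $J:[1,\infty)\to\{1,\dots,m\}$, with $\eta_{J(t)}\le t$, such that
$$G\big(j^{\lceil t/\eta_j\rceil}w^*(T)\big)\le Y(t)$$
whenever $1\le T\le t$ and $J(T)=J(t)=j$.

*Proof:* See Appendix F. ∎

**Theorem 3.** For every $m\ge2$,
$$\Big(\frac1{4m}\Big)^2\ \le\ 4-s_m\ \le\ \Big(\frac{26\pi}{m}\Big)^2 .$$

*Proof:* See Appendix G. ∎

The constants have not been optimised.

## VI. Numerical examples

Consider the data of the example in [6]:
$$\alpha=1.35,\quad \rho_1=0.9,\quad\rho_2=0.45,\quad\eta=2,\quad l_0=0.6,\quad l_1=\dots=l_4=0.1 .$$
Here $R=0$, so $A2$ is a best contract rule. Equation (2) gives:

| $w$ | $\emptyset$ | $1$ | $11$ | $2$ | $21$ | $22$ | $221$ |
|---|---|---|---|---|---|---|---|
| $G(w)$ | 5.263 | 3.842 | 3.075 | 2.421 | 2.037 | 1.654 | 1.550 |

Thus $A2$ has $\Gamma\approx0.995$, and by Remark 3 speed $3/2$ suffices for an interruptible scheme.

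At any lower speed, the work that can be completed for $n=1,2,3,4$ is at most $1,2,4,5$, respectively. If $W(1)=1$, then $W(2)$ is no better than $11$, so
$$\Gamma\ge0.1\,[G(1)+G(11)+G(22)+G(221)]>1.01.$$
If $W(1)=\emptyset$, the corresponding bound exceeds $1.08$. For these data, the required speed is therefore exactly $3/2$.

The reserve in Lemma 2 can also decide stability. Take $\alpha=4$, $\rho_1=0.5$, $\rho_2=0.4$, $\eta=2$, $l_0=0.2$ and $l_2=0.8$. Then $R=2$. Algorithm $A2$ has $\Gamma=1.12$, whereas (4) has $\Gamma=0.92$.

## VII. Conclusion

Within the model of Sections II and III, advance knowledge of the processor time is worth a speed-up of exactly $\phi^2$ in the worst case for two control laws. For $m$ laws it is worth $4-\Theta(m^{-2})$. The exact value of $s_m$ for $m\ge3$ remains open. So do the corresponding prices with disturbances, with Markovian availability, and for schemes that may retain an old sequence when they receive processor time.

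## Appendix

### A. Proof of Lemma 1

For necessity we use the *test plant* $f(x,u)=\alpha x+u$ on $\mathbb R$, with $\kappa_i(x)=(\rho_i-\alpha)x$ and $V(x)=|x|$. If $\mathbf E\{V(x_k)\}\ge V(x_0)$ for all $k$ and $x_0$, then (1) fails. This happens when $l_0\alpha\ge1$, as the event $N_0=\dots=N_{k-1}=0$ shows.

Now let $l_0\alpha<1$. Following [6], we weight $V$ according to the buffer contents. Let $b_k$ be the word left in the buffer at the start of step $k$, and put $U_k=V(x_k)G(b_k)$. Predictions are exact, so the buffer holds the inputs that $b_k$ generates from $x_k$.

If $b$ is the word after the update at time $k$, then $G(b)=1+l_0\rho_{b(1)}G(b_{k+1})$. Therefore $U_{k+1}\le V(x_k)(G(b)-1)/l_0$. When $|x_k|>d$, averaging over $N_k$ gives
$$\mathbf E\{U_{k+1}\mid\text{past},\ \text{selected rule }W\}\le U_k-\frac{1-\Gamma(W)}{l_0}V(x_k), \tag{6}$$
with equality for the test plant.

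Suppose that a fixed rule has $\Gamma(W)<1$. Since $\Gamma(W)\ge1-l_0$, the stated $\xi$ lies in $(0,1)$. By (2), the right side of (6) is at most $\xi U_k$. When $|x_k|\le d$, we have $U_{k+1}\le\alpha y_0\varphi_2(d)$. Hence $\mathbf E\{U_{k+1}\}\le\xi\mathbf E\{U_k\}+\alpha y_0\varphi_2(d)$, which gives (1).

Conversely, suppose that every rule has $\Gamma(W)\ge1$, and take the test plant. When $|x_k|\le d$, we have $U_{k+1}=\alpha y_0V(x_k)\ge U_k$. Together with equality in (6), this gives $\mathbf E\{U_k\}\ge U_0=y_0V(x_0)$ under every scheme. Hence $\mathbf E\{V(x_k)\}\ge V(x_0)$. ∎

### B. Proof of Lemma 2

By (2), $G(21w)<G(12w)$, and prefixing a letter preserves inequalities. Appending a letter lowers $G$. An optimal word therefore has the form $2^F1^C$ with $\eta F+C=n$, and
$$G(2^F1^C)=y_2+r_2^F\big[(y_1-y_2)+r_1^C(y_0-y_1)\big].$$
It follows that $G(2^{F+1}1^C)\le G(2^F1^{C+\eta})$ if and only if
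$$(y_0-y_1)(r_2-r_1^\eta)r_1^C\le(y_1-y_2)(1-r_2).$$
This is (3), which holds exactly for $C\ge R$. So it is optimal to increase $F$ as long as at least $R$ coarse letters remain. ∎

### C. Proof of Theorem 1

For $n\le n_0=T$, the word $w^*(n)=1^n$ is completed within work $n$.

Otherwise, choose $j\ge1$ with $n_{j-1}<n\le n_j$. As $n$ is an integer, $n>T(1+(j-1)/\phi)$. The fine prefixes of $w^*(n_0),\dots,w^*(n_j)$ are nested, and each of the $j$ earlier tails costs at most $T$. Using $1+1/\phi=\phi$, we see that $w^*(n_j)$ is completed within work
$$jT+n_j\le T(1+j\phi)=\phi^2\,T\Big(1+\frac{j-1}{\phi}\Big)<\phi^2n .$$
Thus $G(W(n))\le Y(n_j)\le Y(n)$. The last claim follows from Lemma 1. ∎

### D. Proof of Lemma 3

Choose $\beta>1$ with $\beta^3\bar s\le s$. Choose a finite set $\mathcal T\subset[t_0,H]$ that meets $[t,\beta t]$ for every $t\in[t_0,H]$. Below, $L$ is a sufficiently large integer, and implied constants do not depend on $L$.

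*Step 1: the laws.* Put
$$\delta=e^{-L^{m+1}},\qquad M=L^m/\delta,\qquad \eta_i=L^{i-1},\qquad D_i=L^{m-i+1/2}/\delta\quad(1\le i<m),$$
and
$$v(t)=\beta\sum_{i=1}^mL^{m+1-i}h_i(t),\qquad z_i=e^{-v(T_i)},\qquad r_i=1-\delta+\delta^2z_i\quad(0\le i\le m).$$
Then $1>r_0>\dots>r_m>0$. These numbers determine $G$; we choose $l_0$ in Step 4.

Let $Z(w)=G(w)-1/\delta$. By (2), $Z(\emptyset)=1/(1-\delta)$ and $Z(iw)=\delta z_i+r_iZ(w)$. Therefore
$$Z(w)=\delta\sum_{p\ge1}z_{w(p)}\prod_{q<p}r_{w(q)}. \tag{7}$$
We have $\ln r_i=-\delta+O(\delta^2)$ and $v(H)=O(L^m)$. So, for $p\le v(H)/\delta+1$, the product in (7) lies between $\frac12e^{-\delta p}$ and $2e^{-\delta p}$.

*Step 2: good words exist.* Fix $t\in\mathcal T$. The sets
$$I_i=\{p\ge1:\ v(t)-v(T_i)<\delta p\le v(t)-v(T_{i-1})\}$$
partition $\{1,\dots,\lfloor v(t)/\delta\rfloor\}$. The size of $I_i$ differs from $\beta Mh_i(t)/\eta_i$ by at most 1.

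Let $\hat w_t$ have the letter $i$ at the positions in $I_i$. Then
$$c(\hat w_t)\le\beta tM+\sum_i\eta_i\le n_t:=\lfloor\beta^2tM\rfloor .$$
Each of its letters contributes at most $2\delta e^{-v(t)}$ to (7). The positions beyond its end contribute at most $3e^{-v(t)}$ in total. Hence
$$Z(\hat w_t)\le(2v(t)+3)e^{-v(t)}\le L^{m+1}e^{-v(t)}. \tag{8}$$

*Step 3: all good words satisfy (5).* Let $t\in\mathcal T$ and suppose that
$$Z(w)\le L^{m+2}e^{-v(t)}. \tag{9}$$
Fix $i$ with $h_i(t)>0$. Every $p\in I_i$ satisfies $\delta p\le\beta HL^{m+1-i}$, and so $p\le D_{i-1}$. Discard from $I_i$:

- the positions $p\le D_i$;
- the positions with $\delta p>v(t)-v(T_{i-1})-\sqrt L$;
- of the others, those with $w(p)<i$.

Each position of the third kind contributes at least $\frac\delta2e^{\sqrt L-v(t)}$ to (7). By (9), there are at most $1/\delta$ of them. Altogether, $O(L^{m-i+1/2}/\delta)$ positions are discarded.

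Each remaining position lies in $(D_i,D_{i-1}]$ and carries a letter of cost at least $\eta_i$. Thus
$$c_i(w)\ge\beta h_i(t)-O(L^{-1/2})\ge h_i(t).$$

*Step 4: the availability distribution.* For $t\in\mathcal T$, put $\pi_t=\delta e^{v(t)}$. Let
$$\pi_*=1-\sum_{t\in\mathcal T}\pi_t,\qquad B=\pi_*+\tfrac12L^{m+2}\delta .$$
Since $\beta t_0L^m\le v(t)=O(L^m)$ on $\mathcal T$, both $\pi_*$ and $B$ are less than 1 and tend to 1 as $L\to\infty$. The integers $n_t$ are distinct and exceed 1. Define the data by
$$\frac1{1-l_0}=\frac1\delta+B,\qquad l_1=(1-l_0)\pi_*,\qquad l_{n_t}=(1-l_0)\pi_t,\qquad \rho_i=\frac{r_i}{l_0},$$
with all other $l_n$ equal to zero.

The sign of $\rho_i-1$ is that of $y_i-1/(1-l_0)=z_i/(1-\delta z_i)-B$. As $z_0=1$ and $z_1\to0$, we obtain $\rho_1<1<\alpha$. Moreover, $\Gamma(W)<1$ is equivalent to
$$\pi_*Z(W(1))+\sum_{t\in\mathcal T}\pi_tZ(W(n_t))<B. \tag{10}$$

Take a contract rule with $W(1)=1$ and $W(n_t)=\hat w_t$. By (8), the left side of (10) is at most $\pi_*+O(L^{m+1}\delta)$. This proves property 1.

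If a stabilising interruptible scheme at speed $\bar s$ exists, Lemma 1 gives an interruptible rule that satisfies (10). Its word $W(1)$ has at most $\bar s$ letters, so $Z(W(1))\ge(1-\delta)^{\bar s}\ge1-\bar s\delta$. All terms in (10) are positive. Hence, for every $t\in\mathcal T$,
$$\pi_tZ(W(n_t))\le\big(\tfrac12L^{m+2}+\bar s\big)\delta\le L^{m+2}\delta .$$
So $W(n_t)$ satisfies (9), and therefore (5). It is completed within work $\bar s\beta^2tM$.

For general $t\in[t_0,H]$, use a point of $\mathcal T\cap[t,\beta t]$ and the monotonicity of the $h_i$. This proves property 2. ∎

### E. Proof of Theorem 2

We first derive three facts, valid for every $m$, about a schedule with property 2 of Lemma 3. Work is measured in units of $M$.

The *nodes* of a word are its nonempty prefixes. The *weight* of a node is the cost of its last letter, divided by $M$. A node is in *band* $i$ if its length lies in $(D_i,D_{i-1}]$. Completing several words takes at least the total weight of the union of their nodes.

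The *level* of a word is the largest $t\in[0,H]$ for which (5) holds. Let $w_1$ be the first entry of level at least $t_0$. Write $t_j$ for the level of $w_j$. While $t_j<H$, let $w_{j+1}$ be the first entry of level greater than $t_j$. We call these words *records*. They appear in the schedule in this order, and the last has level $H$.

**(F1)** The record $w_{j+1}$ is completed within work $st_j$, for $j\ge0$. In particular, $t_{j+1}\le st_j$.

For $j=0$, this is property 2 at $t_0$. For $j\ge1$, let $t\downarrow t_j$ in property 2.

**(F2)** Two words that share a node in band $i$ have the same nodes in all bands $k>i$.

Indeed, the nodes in those bands are prefixes of the shared node.

**(F3)** If $t_j\ge T_i$, then $w_j$ shares no node in band $i$ with a later record.

Suppose that it shares one with a later record $w_{j'}$. For $k>i$, (F2) gives $c_k(w_j)\ge h_k(t_{j'})$. For $k\le i$, we have $c_k(w_j)\ge T_k-T_{k-1}\ge h_k(t_{j'})$. Then $t_j\ge t_{j'}$, which is false.

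Now let $m=2$ and choose $s$ with $\max\{\bar s,2\}<s<\phi^2$. Consider
$$1+st_0+(s-2)a-\sum_{k=1}^K(a+k)s^{-k},\qquad a\in[0,1]. \tag{11}$$
As $K\to\infty$ and $t_0\to0$, this converges uniformly in $a$ to
$$(s^2-3s+1)\Big(\frac1{(s-1)^2}+\frac a{s-1}\Big)<0 .$$
Fix $K$ and $t_0\in(0,1/3]$ so that (11) is negative on $[0,1]$. Take the data of Lemma 3 with $T_1=1$ and $H=4^{K+1}$. Suppose that they admit a stabilising interruptible scheme at speed $\bar s$.

Call a record *full* if its level is at least 1. Each full record has weight at least 1 in band 1. By (F3), the full records are pairwise disjoint in that band.

Let $w_q$ be the first record that shares a band-1 node with a full record $w_p$, where $p=q$ is allowed. Then $q\le p$. Put $a=t_{q-1}$ if $q>1$, and $a=0$ otherwise. In both cases $a<1$.

Two words share a band-1 node exactly when their first band-1 nodes coincide. So, if $q>1$, the record $w_{q-1}$ is disjoint in band 1 from $w_q$ and from every full record. In that case, both $w_{q-1}$ and $w_q$ have weight at least $a$ in band 1. By (F2), $w_q$ has weight at least $t_p-1$ in band 2. Hence (F1) gives, whether or not $q=1$,
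$$2a+t_p-1\le s(a+t_0). \tag{12}$$

Write $\tau_k=t_{p+k-1}$. By (12) and (F1), $\tau_k\le4^k$, so $\tau_1,\dots,\tau_{K+1}$ exist. When $w_{p+k}$ is completed, the work in band 1 is at least $a+k+1$, and the work in band 2 is at least $\tau_{k+1}-1$. By (F1),
$$\tau_{k+1}\le s\tau_k-a-k,\qquad k=1,\dots,K.$$
Divide by $s^k$, sum over $k$, and use (12). It follows that the positive number $\tau_{K+1}s^{-K}$ is at most (11), a contradiction.

Thus $s_2\ge\phi^2$, and Theorem 1 gives equality. ∎

### F. Proof of Lemma 4

For $i=1,\dots,m$, put $\mu_i=-(\ln r_i)/\eta_i$ and $\psi_i(y)=\mu_i(y-y_i)$. The map $y\mapsto1+r_iy$ is the flow of $\dot y=-\psi_i(y)$ over time $\eta_i$. Since $y_i>y_k$ for $i<k$,
$$\psi_i/\psi_k\ \text{ is increasing on }(y_k,\infty)\qquad(i<k). \tag{13}$$

Let $J(t)$ be the largest index that maximises $\psi_i(Y(t))$ subject to $\eta_i\le t$. It is constant on each interval $[n,n+1)$ with $n$ an integer. The maximum is positive: if $k$ is the largest index with $\eta_k\le t$, then (2) gives $Y(t)>y_k$.

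To see that $J$ is nondecreasing, suppose that $t<t'$ and $i=J(t')<J(t)=k$. Then $Y(t')>y_i>y_k$, and $\psi_i/\psi_k>1$ at $Y(t')$. By (13), the same holds at $Y(t)\ge Y(t')$. This contradicts the choice of $J(t)$.

Now let $J(T)=J(t)=j$, so that $Y(t)>y_j$. For every $i$ with $\eta_i\le t$, we have $\psi_i\le\psi_j$ on $[Y(t),Y(T)]$. For $i<j$, this follows from (13) and the inequality at $Y(T)$. For $i>j$, it follows from (13) and the inequality at $Y(t)$.

Reading $w^*(t)$ backwards and following the flows gives a continuous path from $y_0$ to $Y(t)$ of duration at most $t$. Part of this path runs from $Y(T)$ to $Y(t)$ inside $[Y(t),Y(T)]$. On that part, $\ln(y-y_j)$ decreases at rate at most $\mu_j$. Therefore
$$Y(t)-y_j\ge e^{-\mu_jt}\,(Y(T)-y_j)\ge r_j^{\lceil t/\eta_j\rceil}(Y(T)-y_j).$$
By (2), the last expression equals $G(j^{\lceil t/\eta_j\rceil}w^*(T))-y_j$. ∎

### G. Proof of Theorem 3

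Let $K\ge4$ be an integer, $\theta=\pi/K$ and $s=4\cos^2\theta$. The map $\Phi(\zeta)=s/(s-\zeta)$ is increasing on $[0,s)$. By induction, its orbit from $0$ is the increasing sequence
$$\omega_k=2\cos\theta\,\frac{\sin k\theta}{\sin(k+1)\theta},\qquad 0\le k\le K-2,$$
and $\omega_{K-2}=s$.

*1) Upper bound on $s_m$.* By Lemma 1, we may assume $l_0\alpha<1$. Take $K=16m$. Then $s>3.9$ and $\omega_{8m}=2$. Also $\omega_4\ge8/5$, since $\Phi(\zeta)\ge4/(4-\zeta)$.

Say that a budget $n$ is *served* if a word with $G\le Y(n)$ is completed within work $sn$. A partial schedule is in *state* $(t,S)$ if its total work is at most $S$ and all integer budgets $n\le t$ are served. The *ratio* of the state is $\zeta=S/t$. Computing the word $1$ gives the state $(1,1)$. From a state with $\zeta\le2$, we use two kinds of step.

A *plain step* computes $w^*(t')$ for $t'=st-S\ge1.9t$. This finishes within work $st$. The new state is $(t',st)$, with ratio $\Phi(\zeta)$.

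A *reuse step* is available if $t\ge16$ and $J(t/16)=J(4t)$. Denote this common value by $j$, put $T=t/16$, and let
$$\tilde w(u)=j^{\lceil u/\eta_j\rceil}w^*(T).$$
By Lemma 4, $G(\tilde w(u))\le Y(u)$ for $u\in[T,4t]$. Also $c(\tilde w(u))\le u+2T$, because $\eta_j\le T$.

The step first computes $\tilde w(7t/4)$, finishing within work $2t+7t/4+2T=31t/8\le st$. This serves all budgets up to $7t/4$. It then computes $\tilde w(4t)$, reusing the initial run of the letter $j$. The total work is at most
$$2t+T+(4t+2T)=\tfrac{99}{16}\,t\le s\cdot\tfrac74t .$$
The new state is $(4t,99t/16)$, whose ratio is below $8/5$.

Start from any state of ratio at most $8/5\le\omega_4$. This state and the next $8m-4$ states reached by plain steps all have ratio at most $\omega_{8m}=2$. At most 5 of these $8m-3$ states have $t<16$, since $1.9^5>16$.

A jump of $J$ at $b$ prevents a reuse step only for $t\in[b/4,16b)$. Since $1.9^7>64$, this excludes at most 7 states. There are at most $m-1$ jumps, and $5+7(m-1)<8m-3$. So a reuse step becomes available, and taking it returns the ratio to at most $8/5$.

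Repeating this procedure serves every budget up to $N_{\max}$. By Lemma 1, $s_m\le s$. Hence
$$4-s_m\ge4\sin^2\frac{\pi}{16m}\ge\frac1{16m^2}.$$

*2) Lower bound on $s_m$.* The bound is trivial for $m\le26$. Otherwise, take $K=2+\lfloor(m-1)/13\rfloor$, so that $K\ge4$ and $K\ge m/13$. Suppose that some speed $\bar s<s$ has the property in Definition 1. Apply Lemma 3 with $t_0=1$ and $T_i=(5/4)^{i-1}$ for $1\le i\le m$, and use the records of Appendix E.

A record $w_j$ other than the last has *phase* $i$ if $T_{i-1}\le t_j<T_i$. Here $i\ge2$, so $T_i-T_{i-1}=T_{i-1}/4$. The record is *open* if it shares a band-$i$ node with a later record. All other records, including the last, are *closed*.

Put $e_j=T_{i-1}$ for an open record of phase $i$, and $e_j=t_j$ for a closed record. By (F3) and these definitions, $w_j$ has nodes of total weight at least $e_j$ that belong to no later record. Let $S_j=e_1+\dots+e_j$, with $S_0=0$. Then (F1) gives
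$$S_j+c(w_{j+1})/M\le st_j. \tag{14}$$

Count the index 0 as closed. Let $a<b$ be consecutive closed indices. Let $\mathcal P$ be the set of phases of the records strictly between them, and put $\Delta=\sum_{a<j<b}e_j$. We claim that
$$c_k(w_j)\ge h_k(t_b)\qquad\text{for all }j>a\text{ and }k\notin\mathcal P. \tag{15}$$
This is clear for $j\ge b$. For $a<j<b$, use downward induction. The record $w_j$ is open, with some phase $i\in\mathcal P$. For $k<i$, we have $c_k(w_j)\ge T_k-T_{k-1}$. For $k>i$, (F2) shows that $w_j$ agrees in band $k$ with a later record. This proves (15).

By (15), $c(w_{a+1})/M\ge t_b-\Delta/4$. Applying (14) with $j=a$ and with $j=b-1$ gives
$$S_a+t_b-\Delta/4\le st_a,\qquad S_b=S_a+\Delta+t_b\le st_b .$$
The second inequality gives $\Delta\le3t_b$. The first then gives $t_b/4\le st_a-S_a$. With $\zeta_j=S_j/t_j$, we conclude that
$$\zeta_a<s,\qquad t_b\le16t_a, \tag{16}$$
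and
$$\zeta_b\ge1+\frac{S_a+\Delta}{st_a-S_a+\Delta/4}\ge1+\min\Big\{\frac{\zeta_a}{s-\zeta_a},\,4\Big\}.$$
Since $\zeta_b\le s<5$, it follows that $\zeta_b\ge\Phi(\zeta_a)$.

The $k$-th closed record therefore has ratio at least $\omega_k$. Because $\omega_{K-2}=s$, (16) allows at most $K-2$ closed records. It also gives $H\le16^{K-2}$. However,
$$H=(5/4)^{m-1}\ge(5/4)^{13(K-2)}>16^{K-2},$$
a contradiction. Thus $s_m\ge s$, and $4-s_m\le4\sin^2(\pi/K)\le(26\pi/m)^2$. ∎
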